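# ONE SPARE NEURON: HOW COARSE CAN THE PARAMETER GRID OF A DEEP NETWORK BE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurement as training (MaT) searches a grid of network parameters for a point of training loss at most $\varepsilon$. Its analysis requires mesh $\delta=O(\sqrt\varepsilon)$, so every weight is stored at the precision of the output. We ask how coarse the grid can be, and answer the question for deep linear networks. Suppose the depth is $L$ and each hidden layer has one neuron more than the input and the output. Then every target matrix in the unit ball is within $O(\delta^L\log(1/\delta))$ of a product of bounded grid matrices, and every full-rank one is within $O(\delta^L)$. For full-rank targets, the good-set mass bound that MaT obtains on fine grids holds up to mesh $\delta\asymp\varepsilon^{1/(2L)}$. The parameter register thus shrinks by an asymptotic factor $L$, and the query bound keeps its order. Both the exponent and the width are sharp: if one hidden layer of a square network lacks the extra neuron, error $O(\delta^L)$ fails for almost every target.

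## 1 INTRODUCTION

A quantum register holds finitely many parameter values, so a quantum training scheme must choose a grid. MaT (Anonymous, 2026) prepares a prior on a grid of mesh $\delta$ and amplifies the points of loss at most $\varepsilon$. The mass of these points determines the number of queries, and the mesh determines the number of parameter qubits. For deep linear models, that work bounds the mass below by a multiple of $\varepsilon^{n/2}$, where $n$ counts the independent data constraints (its Theorems 9 and 10; see also its Lemma 20).

However, these bounds fit whole grid cells inside the good set, which requires $\delta=O(\sqrt\varepsilon)$. Three questions remain. *First*, a product of $L$ grid matrices has entries in $\delta^L\mathbb Z$. Can a network use all of that precision, whatever the target? *Second*, MaT needs many good points. Does their mass survive when the good set is far thinner than a cell? *Third*, how much width is needed? Width $2d$ lets a network copy a $d$-dimensional input and accumulate the target digit by digit, but narrower networks have no room for the copy.

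We show that one extra neuron per hidden layer suffices in every dimension. The scalar case shows what it does. The prime $1009$ is not a product of three small integers, but

$$1009=\begin{pmatrix}11&4\end{pmatrix}\begin{pmatrix}8&5\\5&3\end{pmatrix}\begin{pmatrix}5\\7\end{pmatrix}.$$

In general, we start from a badly unbalanced integer factorization and balance it by an integer gauge transformation. The extra neuron supplies enough starting points for one of them to work.

Our contributions are the following.

• **Precision:** Depth $L$ divides the required bits per weight by $L$, for every target, at hidden width $d+1$ (Theorem 1).

• **Mass:** A data-independent prior keeps mass $\Omega(\varepsilon^{n/2})$ on the coarsest possible grids (Theorem 2).

• **Sharpness:** The exponent $L$ cannot be raised, and the width $d+1$ cannot be lowered (Theorem 3).

## 2 PRELIMINARIES

### 2.1 NOTATION AND THE DEEP LINEAR MODEL

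We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the operator norm, and $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. A lattice $\Gamma$ has dual $\Gamma^*$ and shortest nonzero length $\lambda_1(\Gamma)$.

**The Model.** Fix $L\ge2$ and widths $d_0=d_{\rm in},d_1,\dots,d_L=d_{\rm out}$, and put $d=\max(d_{\rm in},d_{\rm out})$. The parameter $\theta=(W_1,\dots,W_L)\in\mathbb R^D$ has product $\Pi(\theta)=W_L\cdots W_1$. For an input matrix $Z\ne0$ and a target $W^\star$, let

$$\mathcal L(\theta)=\|Z(\Pi(\theta)-W^\star)^\top\|_F^2,\qquad n=d_{\rm out}\operatorname{rank}Z.$$

### 2.2 THE GRID AND THE SPARE NEURON

**Definition 1 (Grid Error).** *The grid is $\mathcal G_{\delta,R}=\delta\mathbb Z^D\cap[-R,R]^D$. The grid error of a target $W$ is*

$$\operatorname{err}_{\delta,R}(W)=\min_{\theta\in\mathcal G_{\delta,R}}\|\Pi(\theta)-W\|.$$

**Definition 2 (Spare Neuron and Core Prior).** *The network has a spare neuron if every hidden width is at least $d+1$. Its core prior is uniform on the grid points that use only the first $d+1$ neurons of each hidden layer. We write $p_\varepsilon$ for the core-prior mass of $\{\mathcal L\le\varepsilon\}$.*

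When all hidden widths equal $d+1$, the core prior is uniform on the whole grid.

**Remark 1 (Cost Model).** If $p_\varepsilon>0$, amplitude amplification samples the prior conditioned on $\{\mathcal L\le\varepsilon\}$ with $O(p_\varepsilon^{-1/2})$ expected calls to the indicator of that set (Brassard et al., 2002). Our qubit counts cover the parameter register and exclude the oracle's workspace.

## 3 COARSE GRIDS: THEORETICAL ANALYSIS

This section states the results and outlines the arguments. The appendices contain the full proofs.

### 3.1 DEPTH MULTIPLIES PRECISION

**Theorem 1 (Approximation of Every Target).** *There is an absolute constant $C$ with the following property. Suppose the network has a spare neuron and*

$$R\ge R_0:=L^2\exp\big(C\log^2(d+1)\big).$$

*Then for every $\delta\in(0,1]$ and every $W$ with $\|W\|\le1$,*

$$\operatorname{err}_{\delta,R}(W)\le Cd^4\,\delta^L\log(3/\delta^L).$$

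*Proof sketch.* Near $W/\delta^L$ there is an integer matrix $M$ whose group $M^{-1}\mathbb Z^d/\mathbb Z^d$ is almost cyclic. Each element $g$ of this group gives a factorization of $M$ through $\mathbb Z^{d+1}$, together with one lattice per hidden layer. For a suitable random $g$, none of these lattices or their duals has a short vector. In reduced bases of these lattices, all $L$ factors are small. □

**Corollary 1 (Register Size).** *Let $d_{\rm in}=d_{\rm out}=d$, let all hidden widths be $d+1$, and let $b\ge1$. Accuracy $2^{-b}$ for all $\|W\|\le1$ is attained with*

$$\frac{b+O(\log(2db))}{L}+O\big(\log^2(d+1)+\log L\big)$$

*qubits per weight. The whole register has at most $(d+1)^2b+O_{d,L}(\log 2b)$ qubits. Any encoding of this accuracy by basis states needs at least $d^2b$.*

By comparison, the condition $\delta=O(\sqrt\varepsilon)$ leads to about $L(d+1)^2b$ qubits.

### 3.2 PRIOR MASS ON COARSE GRIDS

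**Theorem 2 (MaT on a Coarse Grid).** *There is $R_1=R_1(d,L)$ with the following property. Suppose the network has a spare neuron, $R\ge R_1$, and $W^\star$ has full rank and norm at most $1$. Then there is $c>0$, depending on $d,L,R,Z,W^\star$, such that the following hold.*

• ***Prior Mass.*** *If $0<\varepsilon\le1$ and $\delta\le c\,\varepsilon^{1/(2L)}$, then $p_\varepsilon\ge c\,\varepsilon^{n/2}$.*

• ***Query Bound.*** *On every such grid, MaT returns a certified $\varepsilon$-good parameter with $O(\varepsilon^{-n/4})$ expected queries.*

• ***Grid Error.*** *As $\delta\to0$, $\operatorname{err}_{\delta,R}(W^\star)=O(\delta^L)$.*

*Proof sketch.* We also let the determinant of each middle layer vary. A constant fraction of all choices gives small factors, and the factors determine the choice up to sign. The number of choices has the order that the continuous volume predicts. □

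### 3.3 THE EXPONENT AND THE WIDTH ARE SHARP

**Theorem 3 (Negative Results).** *Fix any widths and any $R$.*

• ***Exponent.*** *Every $W\neq0$ has $\limsup_{\delta\to0}\delta^{-L}\operatorname{err}_{\delta,R}(W)\ge1/2$.*

• ***Width.*** *Suppose $d_{\rm in}=d_{\rm out}=d$ and some hidden width is at most $d$. Then, for an absolute $c>0$,*

$$\#\Pi(\mathcal G_{\delta,R})=O\big(\delta^{-Ld^2}(\log(1/\delta))^{-c}\big),$$

*and almost every $W$ has $\limsup_{\delta\to0}\delta^{-L}\operatorname{err}_{\delta,R}(W)=\infty$.*

Theorems 2 and 3 give an exact threshold. For a square network and $R\ge R_1$, **almost every target in the unit ball has grid error $O(\delta^L)$ if and only if every hidden width is at least $d+1$.**

### 3.4 RELU NETWORKS

**Corollary 2 (Trading Precision for Depth).** *Let $f$ be a bias-free ReLU network with $k$ weight matrices, each of size $d\times d$ and norm at most $1$. Let $1/\delta$ be an integer, let $\eta$ be the error bound of Theorem 1, and assume $k\eta\le1$. Then some ReLU network with $kL$ layers and width $d+1$ is within $2k\eta$ of $f$ on the unit ball. Its weights and biases lie in $\delta\mathbb Z$ and are bounded in terms of $d$ and $L$ alone.*

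## 4 RELATED WORK

The closest work on networks is the depth-precision tradeoff of Ou et al. (2024). They convert high-precision ReLU networks exactly into deeper low-precision ones, with memory optimal up to a constant factor. Corollary 2 is approximate, but adds only one neuron of width, and its memory overhead tends to $1+O(1/d)$ at high precision. Soltanalian (2026) studies when depth can replace precision in residual computation, and Müller et al. (2020) approximate matrices by products of sparse power-of-two factors. Meller et al. (2019) and Gribonval et al. (2023) reduce quantization error by diagonal rescaling.

Counting products of bounded integers is the multiplication table problem (Erdős, 1960; Ford, 2008). For products of $L$ square matrices with entries at most $H$, Afifurrahman (2023) proves that the count is $o(H^{Ld^2})$ when $L\ge6$ and expects the same for $2\le L\le5$. Theorem 3 gives this for all $L\ge2$, by adapting the prime-counting argument of Erdős. Theorem 2 counts solutions of $d^2$ equations of degree $L$ in fewer than $L(d+1)^2$ variables. For large $d$, this is far fewer than the circle-method theorem of Birch (1962) requires.

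Our tools have classical sources. Averaging over a generator is the method of good lattice points (Korobov, 1959). Transition matrices between reduced bases along a diagonal flow appear in the continued fractions of Lagarias (1994). For $d=1$, our condition on $g$ is a finite-scale version of the one in Zaremba's conjecture (see Bourgain & Kontorovich, 2014). Lemma 2 treats large primes by the idea behind the sieve of Ekedahl (1991). To our knowledge, the resulting factorization, its count, and the threshold $d+1$ are new.

## 5 DISCUSSION: WHAT DOES THE SPARE NEURON LEAVE OPEN?

These are high-precision results. The constants are large, and the box must exceed a radius depending on $d$ and $L$. Theorem 2 bounds the mass from below, but does not show that the good grid points equidistribute. Its query bound remains exponential in $n$, so it gives no advantage over gradient descent.

At width $d$, Theorem 3 shows only a logarithmic loss, and we do not know the true worst-case order. For rectangular targets, we prove that width $d+1$ suffices but not that it is necessary.

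## 6 CONCLUSION

With one spare neuron, a deep linear network of depth $L$ can be searched at mesh $\varepsilon^{1/(2L)}$ with the same order of mass bound as at mesh $\sqrt\varepsilon$. No coarser order is possible, and for square networks the spare neuron is necessary.

## AI USE STATEMENT

This paper was written by an AI system. It reports no experiments, and its proofs have not been machine-checked.

## A APPENDIX OUTLINE

Appendix B turns lattices without short vectors into factorizations, and Appendix C chooses the integer matrix to factor. Appendices D, E, and F prove Theorems 1, 2, and 3.

## B FACTORIZATION THROUGH LATTICES

A *factorization* of $M\in\mathbb Z^{d\times d}$ is a tuple of integer matrices with $M=A_L\cdots A_1$ and all inner dimensions equal to $d+1$. Its *height* is the largest absolute value of an entry. Its number of entries is

$$D^\sharp=2d(d+1)+(L-2)(d+1)^2.$$

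For nonsingular $M$, the group $G_M=M^{-1}\mathbb Z^d/\mathbb Z^d$ has order $|\det M|$. Suppose $g\in M^{-1}\mathbb Z^d$ generates a subgroup of index $\iota$. Then $\iota M^{-1}\mathbb Z^d\subset\mathbb Z^d+\mathbb Zg$. The dual of $M^{-1}\mathbb Z^d$ is $M^\top\mathbb Z^d$, so

$$k\in\mathbb Z^d,\quad k\cdot g\in\mathbb Z\quad\Longrightarrow\quad \iota k\in M^\top\mathbb Z^d.\tag{1}$$

For symmetric positive definite $P$, define

$$T(P,g)=\begin{pmatrix}P&Pg\\0&1/\det P\end{pmatrix},\qquad\Gamma(P,g)=T(P,g)\,\mathbb Z^{d+1}.$$

This lattice has covolume one, and

$$\Gamma(P,g)^*=\big\{\big(P^{-1}k,\ (j-k\cdot g)\det P\big):k\in\mathbb Z^d,\ j\in\mathbb Z\big\}.\tag{2}$$

We use the following theorem of Seysen (1993). *Every full-rank lattice in $\mathbb R^{d+1}$ has a basis $(b_i)$ with dual basis $(b_i^*)$ such that $|b_i||b_i^*|\le S:=\exp(C_0\log^2(d+1))$ for all $i$, where $C_0$ is absolute.*

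**Lemma 1 (Integer Gauge Balancing).** *Let $M\in\mathbb Z^{d\times d}$ be nonsingular, let $g\in M^{-1}\mathbb Z^d$, and let $a_2,\dots,a_{L-1}$ be positive integers. Put $g_{L-1}=g$ and $g_{\ell-1}=a_\ell g_\ell$. Let $P_1,\dots,P_{L-1}$ be symmetric positive definite, and suppose that all of*

$$\|P_1\|,\qquad\|MP_{L-1}^{-1}\|,\qquad\|P_\ell P_{\ell-1}^{-1}\|,\qquad a_\ell\frac{\det P_{\ell-1}}{\det P_\ell}\qquad(2\le\ell\le L-1)$$

*are at most $q$. Suppose each $\Gamma_\ell=\Gamma(P_\ell,g_\ell)$ satisfies $\lambda_1(\Gamma_\ell),\lambda_1(\Gamma_\ell^*)\ge\rho$, where $0<\rho\le1$. Then $M$ has a factorization of height at most $(S/\rho)^2q$. This factorization determines every $a_\ell$, and it determines the class of $g$ in $G_M$ up to sign.*

*Proof.* Start with the factorization

$$F_1=\begin{pmatrix}I\\0\end{pmatrix},\qquad F_\ell=\begin{pmatrix}I&0\\0&a_\ell\end{pmatrix},\qquad F_L=\begin{pmatrix}M&Mg\end{pmatrix}.$$

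Put $T_\ell=T(P_\ell,g_\ell)$, and let $B_\ell=T_\ell U_\ell$ be a Seysen basis of $\Gamma_\ell$, with $U_\ell\in\mathrm{GL}_{d+1}(\mathbb Z)$. Every basis vector and dual basis vector has length at least $\rho$. Hence the columns of $B_\ell$ and the rows of $B_\ell^{-1}$ have length at most $S/\rho$.

Set $A_\ell=U_\ell^{-1}F_\ell U_{\ell-1}$, with $U_0=U_L=I$. These integer matrices have product $M$. Multiplying out and using $g_{\ell-1}=a_\ell g_\ell$ gives

$$A_1=B_1^{-1}\begin{pmatrix}P_1\\0\end{pmatrix},\qquad A_L=\begin{pmatrix}MP_{L-1}^{-1}&0\end{pmatrix}B_{L-1},$$

$$A_\ell=B_\ell^{-1}\begin{pmatrix}P_\ell P_{\ell-1}^{-1}&0\\0&a_\ell\det P_{\ell-1}/\det P_\ell\end{pmatrix}B_{\ell-1}\qquad(2\le \ell\le L-1).$$

The height bound follows.

For the last claim, $a_\ell=|\det A_\ell|$. Take any vector $v$ that completes the columns of $A_{L-1}\cdots A_1=U_{L-1}^{-1}F_1$ to a basis of $\mathbb Z^{d+1}$. Then $v=U_{L-1}^{-1}(z,\pm1)$ with $z\in\mathbb Z^d$, so $M^{-1}A_Lv=z\pm g$. □

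## C A GOOD INTEGER MATRIX IN EVERY SMALL CUBE

Let $\nu$ be the largest order of an element of $G_M$, and let $\Lambda$ be the von Mangoldt function. Define

$$\gamma(M)=|G_M|/\nu,\qquad\omega(M)=\sum_{m\mid\det M}\Lambda(m)/m.$$

By the Smith normal form, $\gamma(M)$ is the gcd of the minors of order $d-1$, with $\gamma=1$ when $d=1$. A *cube of side $E$* is a set of integer matrices in which each entry ranges independently over $E$ consecutive integers.

**Lemma 2 (Almost Cyclic Perturbation).** *Let $E\ge2d^2$. Every cube of side $E$ whose matrices have norm at most $Q$ contains a nonsingular $M$ with*

$$\log\gamma(M)+\omega(M)\le22+\frac{8d^3\log Q}{E}.$$

*Proof.* Draw $M$ uniformly, and expose its rows $x_1,\dots,x_d$ in order. Suppose $x_1,\dots,x_{i-1}$ are linearly independent. Let $V_i$ be the lattice of integer points in their span, and let $\xi_i$ be the wedge product of a basis of $V_i$, with $\xi_1=1$. Then $\mathbb Z^d/V_i\cong\mathbb Z^r$, where $r=d-i+1$.

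Let $c_i$ be the gcd of the coordinates of the image of $x_i$ in this quotient. Equivalently, $c_i$ is the gcd of the coordinates of $\xi_i\wedge x_i$. By induction, the coordinates of $x_1\wedge\dots\wedge x_i$ have gcd $c_1\cdots c_i$. Thus, for nonsingular $M$,

$$\gamma(M)\mid c_1\cdots c_{d-1},\qquad|\det M|=c_1\cdots c_d.$$

**An Event of Probability One Half.** For $i<d$ and each $j$ with $\xi_i\wedge e_j\neq0$, put $f_{ij}(x)=\xi_i\wedge e_j\wedge x$. This is a nonzero linear map that does not depend on the $j$th coordinate of $x$. The integer vector $f_{ij}(x_i)$ is divisible by $c_i$ and has length at most $Q^d$.

Let $\Omega$ be the event that all rows are independent and all these vectors $f_{ij}(x_i)$ are nonzero. A nonzero linear map vanishes at a random row with probability at most $1/E$. Hence $\Pr(\Omega)\ge1-d^2/E\ge1/2$. All expectations below are taken with the indicator of $\Omega$, and we expand $\log c_i=\sum_{m\mid c_i}\Lambda(m)$.

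**Small Prime Powers.** Let $m\le E/2$ be a power of a prime $p$. Some $r$ coordinate vectors map to a basis of the quotient modulo $p$, and hence modulo $m$. Fixing the other coordinates of $x_i$ gives

$$\Pr(m\text{ divides }c_i\mid x_1,\dots,x_{i-1})\le\big(\lceil E/m\rceil/E\big)^r\le\big(3/(2m)\big)^r.\tag{3}$$

Rows $i<d$ have $r\ge2$. These $m$ therefore contribute at most

$$\sum_m\Lambda(m)\sum_{r\ge2}\big(3/(2m)\big)^r\le9\sum_m\Lambda(m)/m^2\le6$$

to the expectation of $\sum_{i<d}\log c_i$.

**Large Prime Powers.** Fix $i<d$ and the earlier rows. Assign to each prime $p$ an index $j$ such that $e_j$ is nonzero in the quotient modulo $p$. Now fix $j$ and all coordinates of $x_i$ except the $j$th, with $f_{ij}(x_i)\ne0$.

Let $m>E/2$ be a power of a prime assigned to $j$. It can divide $c_i$ only if it divides $f_{ij}(x_i)$, and such $m$ have total $\Lambda$-weight at most $d\log Q$. Divisibility of $c_i$ also confines the $j$th coordinate to one class modulo $m$, which has probability at most $2/E$. Summing over $i$ and $j$ gives a contribution of at most $2d^3\log Q/E$.

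**The Sum $\omega$.** By (3), a prime $p\le E/2$ divides $\det M$ on $\Omega$ with probability at most $\sum_{r\ge1}(3/(2p))^r\le6/p$. Its powers add at most $\log p/(p-1)$ to $\omega$. These primes contribute at most

$$6\sum_p\frac{\log p}{p(p-1)}\le5$$

in expectation. Powers of larger primes add at most $(2/E)\log|\det M|\le2d\log Q/E$.

Altogether, $\mathbb E[(\log\gamma+\omega)\mathbf 1_\Omega]\le11+4d^3\log Q/E$. Since $\Pr(\Omega)\ge1/2$, the claim follows. □

## D FULL APPROXIMATION PROOFS

If $u$ is uniform on a finite subgroup of $\mathbb R/\mathbb Z$, then

$$\Pr(0<\langle u\rangle<\eta)\le2\eta.\tag{4}$$

The next lemma applies this to a family that includes both $\Gamma(P,g)$ and its dual. Here $\varphi$ is Euler's function.

**Lemma 3 (Random Lifts Have No Short Vectors).** *Let $0<\rho\le1/4$. Let $\Delta\subset\mathbb R^d$ be a lattice of covolume $v$ and covering radius at most $1/4$. Let $\chi:\Delta\to\nu^{-1}\mathbb Z/\mathbb Z$ be a homomorphism with $\lambda_1(\ker\chi)\ge\rho$. For a uniform unit $t$ modulo $\nu$, the lattice*

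$$\{(x,s/v):x\in\Delta,\ s\equiv t\chi(x)\bmod1\}$$

*has a nonzero vector shorter than $\rho$ with probability at most $2\rho\nu/\varphi(\nu)$.*

*Proof.* The Voronoi cells of the points $x\in\Delta$ with $|x|<\rho$ lie in a ball of radius $1/2$, which has volume at most one. So there are at most $1/v$ such points, and $v\le1$. In particular, nonzero vectors with $x=0$ have length at least one.

If $0<|x|<\rho$, then $t\chi(x)\neq0$ for every unit $t$. A short vector above $x$ therefore requires $0<\langle t\chi(x)\rangle<\rho v$. By (4), at most $2\rho v\nu$ residues $t$ satisfy this. Sum over $x$ and divide by $\varphi(\nu)$. □

***Proof of Theorem 1.*** By padding $W$ with zeros and switching off extra neurons, we may assume that $W$ is $d\times d$ and all hidden widths are $d+1$. Put

$$Q=3\delta^{-L},\qquad\gamma_0=e^{30},\qquad\tau=2\gamma_0\sqrt d,\qquad E=\lceil8\gamma_0^2d^3\log Q\rceil,\qquad q=\tau Q^{1/L}.$$

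If $Q<3dE$, then $\theta=0$ has error at most $1<dE\delta^L$, which suffices. Assume $Q\ge3dE$.

**Step 1: The Matrix.** Increase every singular value of $W/\delta^L$ by $dE$, keeping the singular vectors. Take a cube of side $E$ whose entries are within $E/2$ of the resulting matrix. Every $M$ in this cube satisfies

$$\|M-W/\delta^L\|\le\tfrac32dE,\qquad\|M\|\le Q,\qquad\sigma_{\min}(M)\ge dE/2\ge\tau^2.$$

By Lemma 2, one such $M$ has $\log\gamma+\omega\le30$, so $\gamma\le\gamma_0$. Since $-\log(1-1/p)\le2(\log p)/p$ for every prime $p$, we also have $\nu/\varphi(\nu)\le e^{2\omega}\le\gamma_0^2$.

**Step 2: The Scales.** Let $\psi_\ell(x)=\min(q^\ell,x/\tau)$ and $P_\ell=\psi_\ell\big((M^\top M)^{1/2}\big)$. For $x\in[\tau^2,Q]$,

$$\tau\le\psi_\ell\le x/\tau,\qquad\psi_1\le q,\qquad1\le\psi_\ell/\psi_{\ell-1}\le q,\qquad x/\psi_{L-1}\le q.$$

So the size conditions of Lemma 1 hold with all $a_\ell=1$. Each $P=P_\ell$ also satisfies

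$$\|P^{-1}\|\le1/\tau,\qquad\|PM^{-1}\|\le1/\tau.\tag{5}$$

**Step 3: The Lattices.** Choose $g_0$ of order $\nu$ in $G_M$, and set $g=tg_0$ for a uniform unit $t$ modulo $\nu$. Let $\rho=1/(8\gamma_0^2L)$.

The lattice $\Gamma(P,g)$ has the form in Lemma 3, with $t^{-1}$ in place of $t$ and

$$\Delta=P(\mathbb Z^d+\mathbb Zg_0),\qquad v=\det P/\nu,\qquad\chi\big(P(z+jg_0)\big)=j/\nu.$$

The kernel is $P\mathbb Z^d$, whose nonzero vectors have length at least $\tau$. Since $\Delta\supset\gamma PM^{-1}\mathbb Z^d$, (5) bounds its covering radius by $\gamma\sqrt d/(2\tau)\le1/4$.

By (2), the dual also has that form, with

$$\Delta=P^{-1}\mathbb Z^d,\qquad v=1/\det P,\qquad\chi(P^{-1}k)=-k\cdot g_0.$$

Its covering radius is at most $\sqrt d/(2\tau)\le1/4$. By (1), the kernel lies in $\gamma^{-1}P^{-1}M^\top\mathbb Z^d$. By (5), the nonzero vectors of that lattice have length at least $\tau/\gamma\ge1$.

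Lemma 3 thus applies to all $2(L-1)$ lattices. The total failure probability is at most $4L\rho\gamma_0^2=1/2$.

**Step 4: The Weights.** For a successful $t$, Lemma 1 factors $M$ with height at most $(S/\rho)^2q$. Set $W_\ell=\delta A_\ell$. The weights are at most $2\tau(S/\rho)^2$, which is at most $R_0$ for a large absolute $C$. Their product $\delta^LM$ is within $\frac32dE\delta^L$ of $W$. □

***Proof of Corollary 1.*** Take $R=R_0$ and $\delta^L=2^{-b}/(C'd^5b)$ for a large absolute $C'$. Theorem 1 gives error at most $2^{-b}$. Each of the $D\le L(d+1)^2$ weights uses $\lceil\log_2(2R_0/\delta+1)\rceil$ qubits. For the lower bound, comparing volumes shows that covering the unit ball of a $d^2$-dimensional normed space takes at least $2^{d^2b}$ balls of radius $2^{-b}$. □

***Proof of Corollary 2.*** Replace each matrix by a block $W_L\cdots W_1$ from Theorem 1. ReLU is 1-Lipschitz and fixes zero, so the output changes by at most $(1+\eta)^k-1\le2k\eta$. Every block receives an input $x$ of length at most $3$.

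The internal states $y_\ell=W_\ell\cdots W_1x$ have coordinates bounded by the integer $J=\lceil3((d+1)R_0)^L\rceil$. Store $y_\ell+J\mathbf 1$ in place of $y_\ell$, so that ReLU leaves it unchanged. The required biases are $J\mathbf 1$ in the first layer, $J\mathbf 1-JW_\ell\mathbf 1$ in the middle layers, and $-JW_L\mathbf 1$ in the last. They all lie in $\delta\mathbb Z$. □

## E FULL PRIOR-MASS PROOFS

**Proposition 1 (Many Factorizations).** *Let $E_0=64L^2d^3$. There is $K=K(d,L)$ such that the following holds for every $\kappa\ge1$ and all $Q\ge Q_0(d,L,\kappa)$. Take a cube of side $E_0$ whose matrices have all singular values in $[Q/\kappa,Q]$. Then some matrix in the cube has at least $c(d,L,\kappa)\,Q^{D^\sharp/L-d^2}$ factorizations of height at most $KQ^{1/L}$, where $c(d,L,\kappa)>0$.*

*Proof.* Take $M$ from Lemma 2. Put $q=Q^{1/L}$, $P_\ell=q^\ell I$, and $\rho=1/(8L)$. Independently, choose $g$ uniformly from a set of representatives of $G_M$ and each $a_\ell$ uniformly from $\{1,\dots,\lfloor q^{d+1}\rfloor\}$. The size conditions of Lemma 1 hold for every choice.

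**Step 1: The Index Is Small.** Write $G_M\cong\mathbb Z/\nu\oplus G'$, and let $t$ be the first coordinate of $g$. Every $g_\ell$ generates a subgroup of index at most

$$\iota=\gamma(M)\gcd(t,\nu)\prod_{\ell=2}^{L-1}\gcd(a_\ell,\nu).$$

A divisor $m$ of $\nu$ divides any one of $t,a_2,\dots,a_{L-1}$ with probability at most $1/m$. So each gcd has expected logarithm at most $\omega(M)$, and

$$\mathbb E\log\iota\le L(\log\gamma+\omega)\le22L+\tfrac18\log q.$$

By Markov's inequality, $\iota\le e^{88L}\sqrt q$ with probability at least $3/4$. For large $Q$, this gives $\iota\le q/\kappa$.

**Step 2: The Duals Have No Short Vectors.** By (2), a nonzero vector of $\Gamma_\ell^*$ shorter than $\rho$ gives $k\in\mathbb Z^d$ with

$$0<|k|<\rho q^\ell,\qquad\langle k\cdot g_\ell\rangle<\rho q^{-\ell d}.$$

If $\iota\le q/\kappa$, then $\langle k\cdot g_\ell\rangle\ne0$. Otherwise (1) would give $|k|\ge\sigma_{\min}(M)/\iota\ge q^{L-1}$.

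There are at most $(3\rho q^\ell)^d$ candidates $k$. Given the multipliers, $k\cdot g_\ell$ is uniform on a finite subgroup of $\mathbb R/\mathbb Z$. By (4), the probability that some $\ell$ and some candidate $k$ have $0<\langle k\cdot g_\ell\rangle<\rho q^{-\ell d}$ is at most $2L\rho(3\rho)^d\le1/4$. Together with Step 1, this shows that at least half of all choices have $\lambda_1(\Gamma_\ell^*)\ge\rho$ for every $\ell$.

**Step 3: The Lattices Have No Short Vectors.** Fix such a choice, and let $w\in\Gamma_\ell$ be primitive. Since $\Gamma_\ell$ has covolume one, the rank-$d$ lattice $\Gamma_\ell^*\cap w^\perp$ has covolume $|w|$. Minkowski's theorem gives $\rho\le\sqrt d\,|w|^{1/d}$. So Lemma 1 applies with $(\rho/\sqrt d)^d$ in place of $\rho$, and we may take $K=S^2(\sqrt d/\rho)^{2d}$.

**Step 4: Counting.** By Lemma 1, at most two choices give the same factorization. The number of factorizations is therefore at least

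$$\tfrac14|\det M|\,\lfloor q^{d+1}\rfloor^{L-2}\ge c\,q^{Ld+(L-2)(d+1)}=c\,q^{D^\sharp-Ld^2}.\qquad\square$$

***Proof of Theorem 2.*** Extend $W^\star$ to a nonsingular $d\times d$ matrix $W^\sharp$ of norm at most one, by appending orthonormal rows or columns orthogonal to the existing ones. Let $s=\sigma_{\min}(W^\sharp)$. For a $d\times d$ matrix $W$, write $W^\flat$ for its leading $d_{\rm out}\times d_{\rm in}$ block. Define

$$\mathcal T=\big\{W:\ \|W-W^\sharp\|\le s/2,\ \ \|Z(W^\flat-W^\star)^\top\|_F\le\sqrt\varepsilon\big\},$$

and let $\mathcal T'$ be the same set with both bounds halved. The linear map $W\mapsto Z(W^\flat)^\top$ has rank $n$, so $\operatorname{vol}\mathcal T'\ge c_1\varepsilon^{n/2}$ for $\varepsilon\le1$.

Tile $\mathbb R^{d\times d}$ by half-open cubes of side $E_0\delta^L$. If $\delta\le c\,\varepsilon^{1/(2L)}$ with $c$ small, every tile that meets $\mathcal T'$ lies in $\mathcal T$. So at least $c_2\varepsilon^{n/2}\delta^{-Ld^2}$ tiles lie in $\mathcal T$.

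After scaling by $\delta^{-L}$, the integer points of each such tile satisfy the hypotheses of Proposition 1 with $Q=2\delta^{-L}$ and $\kappa=4/s$. Decreasing $c$ ensures $Q\ge Q_0$. Put $R_1=2K$. Each tile then contains the products of at least $c_3\delta^{Ld^2-D^\sharp}$ grid points of the square network with hidden width $d+1$.

That grid has at most $(3R/\delta)^{D^\sharp}$ points. A uniform point therefore has its product in $\mathcal T$ with probability at least $c_4\varepsilon^{n/2}$. Now delete the appended rows of the last layer or columns of the first. This maps the uniform law to the core prior, and maps the points just counted to $\varepsilon$-good points. The mass bound follows.

The query bound follows from Remark 1. For the grid error, apply the mass bound with $Z=I$ and $\sqrt\varepsilon=(\delta/c)^L$. □

## F NEGATIVE RESULTS

Let $\mathcal M(H)$ be the set of integer $d\times d$ matrices with entries in $[-H,H]$.

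**Proposition 2 (The Matrix Multiplication Table).** *There is an absolute $c>0$ such that, for integers $H_1,H_2\ge H\ge H_0(d)$,*

$$\#\{AA':A\in\mathcal M(H_1),\ A'\in\mathcal M(H_2)\}=O_d\big((H_1H_2)^{d^2}(\log H)^{-c}\big).$$

*Proof.* The determinant of a typical product has twice as many small prime factors as that of a typical matrix. To quantify this, put $h=\log\log H$ and $z=H^{1/(4h)}$. Let $f(M)$ count the primes $p\le z$ that divide $\det M$.

A uniform matrix modulo $p$ is singular with probability

$$\beta_p=1-\prod_{i=1}^d(1-p^{-i})\in\Big[\frac1p,\frac1{p-1}\Big].$$

By Mertens' theorem, $\mu:=\sum_{p\le z}\beta_p$ lies in $[h/2,h]$ for large $H$. Also $\mu':=\sum_{p\le z}(2\beta_p-\beta_p^2)$ satisfies $2\mu-O(1)\le\mu'\le2\mu$.

Draw $A$, $A'$, and $M$ independently and uniformly from $\mathcal M(H_1)$, $\mathcal M(H_2)$, and $\mathcal M(dH_1H_2)$. Let $k$ be the largest even integer at most $\mu/200$. A product of at most $k$ primes $p\le z$ is at most $H^{1/4}$. Modulo such a product, the three matrices are within total variation $O_d(H^{-3/4})$ of uniform.

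Expand $\mathbb E(f(M)-\mu)^k$ and $\mathbb E(f(AA')-\mu')^k$ into at most $z^k\le H^{1/4}$ products of centered indicators. By the Chinese remainder theorem, each moment is within $O_d(H^{-1/2})$ of the $k$th central moment of a sum $X$ of independent Bernoulli variables. The mean $m$ of $X$ is $\mu$ in the first case and $\mu'$ in the second.

For $|u|\le1$ we have $\mathbb Ee^{u(X-m)}\le e^{mu^2}$. Combine this with $|x|^k\le(k/(eu))^ke^{u|x|}$ at $u=\sqrt{k/m}$ to get $\mathbb E(X-m)^k\le2(km)^{k/2}$. By Markov's inequality, $f(M)$ deviates from $\mu$ by $\mu/4$ or more with probability at most

$$3(32k/\mu)^{k/2}\le3\cdot2^{-k}=O\big((\log H)^{-c}\big).$$

The same bound holds for the deviation of $f(AA')$ from $\mu'$.

Products with $f<3\mu/2$ therefore arise from an $O((\log H)^{-c})$ fraction of the pairs $(A,A')$. Products with $f\ge3\mu/2$ lie in an $O((\log H)^{-c})$ fraction of $\mathcal M(dH_1H_2)$. Both ambient sets have size $O_d((H_1H_2)^{d^2})$. □

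***Proof of Theorem 3.*** Every entry of $\Pi(\theta)$ lies in $\delta^L\mathbb Z$. Take a nonzero entry $w$ of $W$, and let $\delta^L=|w|/(j+\frac12)$ with integer $j\to\infty$. Along this sequence the error is at least $\delta^L/2$, which proves the first item.

For the second item, suppose $d_\ell\le d$. Split the product at layer $\ell$, padding with zeros if necessary. Then $\Pi(\theta)=\delta^LAA'$, where $A$ and $A'$ are integer $d\times d$ matrices with entries $O(\delta^{-(L-\ell)})$ and $O(\delta^{-\ell})$. Proposition 2 with $H=\lfloor1/\delta\rfloor$ gives the count.

Finally, fix a positive integer $J$. The targets with $\operatorname{err}_{\delta,R}(W)\le J\delta^L$ have volume $O(J^{d^2}(\log(1/\delta))^{-c})$, which tends to zero. So the targets that satisfy this inequality for all $\delta<1/J$ form a null set. The union of these null sets over $J$ contains every target with a finite limsup. □
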